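\documentclass[12pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}
\title[A Short Proof for U-Statistic Processes]{A Short Proof of the Limit
Theorems for Two-Sample U-Statistic Processes under Long-Range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling, Rooch and Wendler found the limit of the two-sample U-statistic
process of long-range dependent data for two classes of kernels, using
Hermite series for one and empirical processes for the other. We obtain both
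theorems from one short second moment computation, based on Taylor's formula
for a Gaussian density. The argument applies to every square-integrable
kernel, so their summability condition on the Hermite coefficients can be
dropped.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the weak limit of the process
\begin{equation}\label{eq:U}
 U_n(h;\lambda)=\sum_{i=1}^{[\lambda n]}\sum_{j=[\lambda n]+1}^{n}
 h(\xi_i,\xi_j),\qquad 0\le\lambda\le1,
\end{equation}
from which the CUSUM and Wilcoxon change-point statistics are built.
Throughout, $h:\R^2\to\R$ is measurable, and $(\xi_i)_{i\ge1}$ is a stationary
Gaussian sequence with standard normal marginals and covariances
\begin{equation}\label{eq:cov}
 \gamma(k)=\Cov(\xi_1,\xi_{1+k})=k^{-D}L(k),\qquad k\ge1,
\end{equation}
where $0<D<1$ and $L$ is slowly varying.

Limit theorems for such processes are due to Cs\"org\H{o} and Horv\'ath (1988)
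under independence, and to Dehling, Fried, Garc\'ia and Wendler (2013) under
short-range dependence. Under \eqref{eq:cov}, the CUSUM kernel was treated by
Horv\'ath and Kokoszka (1997) and the Wilcoxon kernel by Dehling, Rooch and
Taqqu (2013).

For general kernels, Dehling, Rooch and Wendler (2017) proved two theorems;
see also Rooch (2012). The first assumes that the normalized Hermite
coefficients of $h$ are absolutely summable. Its proof shows that the Hermite
series remains valid for dependent arguments, and bounds it term by term with
variance asymptotics and M\'oricz's inequality, in four cases according to
which factors have long memory. The second assumes bounded variation in each
variable. Its proof rests on the non-central limit theorem for the
two-parameter empirical process (Dehling and Taqqu, 1989), an almost sure
representation theorem and the ergodic theorem.

We prove both theorems with one argument, which uses no infinite expansion and
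no empirical process. Let $r$ be what remains of $h$ after its leading Hermite
terms, of degree $m$, are removed. Then $r(z_1,z_2)r(z_3,z_4)$ is orthogonal
to all polynomials of degree at most $2m+1$. When the density of
$(\xi_i,\xi_j,\xi_k,\xi_l)$ is expanded in the correlations, all terms of
order at most $m$ therefore integrate to zero against this function. What is
left is of order $m+1$ in the correlations, and summing over the four indices
shows that $r$ is negligible. The only limit theorem we quote is the classical
one for partial sums of Hermite polynomials, \eqref{eq:nclt} below. It does
not involve the kernel, and the original proof uses it in the same way.

The ingredients have precedents. Proposition~\ref{prop}(c) is a version of a
moment bound of Soulier (2001); see also Taqqu (1977, Lemma 4.5).
L\'evy-Leduc et al.\ (2011) applied bounds of this kind to one-sample
U-processes with indicator kernels of rank one or two, and theirs is the
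closest method that we know. Conditions for a negligible remainder in the
one-sample case are also given by L\'evy-Leduc and Taqqu (2014). A four-index
moment bound followed by a maximal inequality is the scheme of Dehling, Fried,
Garc\'ia and Wendler (2013), and our dyadic step is that of Rademacher and
Menshov. What we add is the combination of these ideas for \eqref{eq:U}, and a
truncation that makes square integrability of the kernel sufficient.

\section{Definitions and Main Results}

\subsection{Hermite rank and Hermite processes}
We write $\cN$ for the standard normal law on $\R^d$, $\|\cdot\|_2$ for the
norm of $L^2(\R^d,\cN)$, and
$H_k(x)=(-1)^ke^{x^2/2}\frac{d^k}{dx^k}e^{-x^2/2}$ for the Hermite
polynomials.

\begin{defn}
A function in $L^2(\R^d,\cN)$ has \emph{Hermite rank at least $m$} if it is
orthogonal to every polynomial of total degree less than $m$.
\end{defn}

For $h\in L^2(\R^2,\cN)$ put
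\[
 a_{kl}=\int h(x,y)H_k(x)H_l(y)\,d\cN,\qquad
 h_m(x,y)=\sum_{k+l=m}\frac{a_{kl}}{k!\,l!}H_k(x)H_l(y).
\]
Thus $h$ has rank at least $m$ exactly when $a_{kl}=0$ for $k+l<m$, and in
that case $h-h_m$ has rank at least $m+1$.

For $0\le k<1/D$ let $c_k=2\,k!/((1-kD)(2-kD))$, so that $c_0=1$. Let
$Z_0(\lambda)=\lambda$, and for $1\le k<1/D$ define the Hermite process
\[
 Z_k(\lambda)=K^{-k/2}c_k^{-1/2}\int'_{\R^k}
 \frac{e^{i\lambda(x_1+\dots+x_k)}-1}{i(x_1+\dots+x_k)}
 \prod_{j=1}^k|x_j|^{(D-1)/2}\,dW(x_1)\cdots dW(x_k).
\]
Here $K=2\Gamma(D)\cos(D\pi/2)$, and all the multiple Wiener--It\^o integrals
are taken against the same complex Gaussian white noise $W$. We take the
$Z_k$ with continuous paths. Set
\[
 S_{n,k}(\lambda)=\frac{1}{n^{1-kD/2}L(n)^{k/2}}
 \sum_{i=1}^{[\lambda n]}H_k(\xi_i).
\]
We use the non-central limit theorem of Dobrushin and Major (1979) and Taqqu
(1979) in the joint form of Bai and Taqqu (2013, Theorems 3.3 and 3.11): if
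$m\ge1$ and $mD<1$, then $\Var S_{n,m}(1)\to c_m$ and
\begin{equation}\label{eq:nclt}
 (S_{n,k})_{0\le k\le m}\toD(\sqrt{c_k}\,Z_k)_{0\le k\le m}
 \quad\text{in }D[0,1]^{m+1}.
\end{equation}
The coordinate $S_{n,0}(\lambda)=[\lambda n]/n$ is deterministic.

\subsection{Square-integrable kernels}
Let $d'_n=n^{1-mD/2}L(n)^{m/2}$.

\begin{thm}\label{thm:1}
Let $m\ge1$ and $mD<1$, and let $h\in L^2(\R^2,\cN)$ have Hermite rank at
least $m$. Then
\begin{equation}\label{eq:red}
 \frac1{n\,d'_n}\,E\sup_{0\le\lambda\le1}
 \bigl|U_n(h;\lambda)-U_n(h_m;\lambda)\bigr|\longrightarrow0,
\end{equation}
and, as processes in $D[0,1]$,
\begin{equation}\label{eq:lim}
 \frac{U_n(h;\lambda)}{n\,d'_n}\toD
 \sum_{k+l=m}\frac{a_{kl}}{k!\,l!}\sqrt{c_kc_l}\,
 Z_k(\lambda)\bigl(Z_l(1)-Z_l(\lambda)\bigr).
\end{equation}
\end{thm}

\begin{remark}
Theorem 2.1 of Dehling, Rooch and Wendler (2017) reaches these conclusions
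under the further hypothesis
\begin{equation}\label{eq:sum}
 \sum_{k,l}\frac{|a_{kl}|}{\sqrt{k!\,l!}}<\infty .
\end{equation}
In their Section 4.1.2 they suggest that \eqref{eq:sum} may be stronger than
necessary. Theorem~\ref{thm:1} confirms this.
\end{remark}

\subsection{Kernels of bounded variation}
Let $G:\R\to\R$ be measurable, let $X_i=G(\xi_i)$ have distribution function
$F$, and put
\[
 J_k(x)=E\bigl[1_{\{X_1\le x\}}H_k(\xi_1)\bigr],\qquad k\ge0 .
\]
The next statement is Theorem 2.2 of Dehling, Rooch and Wendler (2017), whose
assumption $EX_1=0$ is not needed. It will turn out to be a special case of
Theorem~\ref{thm:1}.

\begin{thm}\label{thm:2}
Let $F$ be continuous, let $m$ be the least $k\ge1$ with $J_k\not\equiv0$,
and suppose $mD<1$. Suppose that $\|h(\cdot,y)\|_{TV}\le c$ and
$\|h(x,\cdot)\|_{TV}\le c$ for some $c<\infty$ and all $x,y$. Write
$\tilde h(x)=\int h(x,y)\,dF(y)$, $\mu=\int\tilde h\,dF$, $J=J_m$,
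$Z=Z_m/m!$ and $d_n^2=\Var\sum_{i=1}^nH_m(\xi_i)$. Then the process
\[
 \frac1{n\,d_n}\sum_{i=1}^{[\lambda n]}\sum_{j=[\lambda n]+1}^{n}
 \bigl(h(X_i,X_j)-\mu\bigr),\qquad 0\le\lambda\le1,
\]
converges weakly in $D[0,1]$ to
\[
 -(1-\lambda)Z(\lambda)\int J\,d\tilde h
 -\lambda\bigl(Z(1)-Z(\lambda)\bigr)
 \int\Bigl(\int J(y)\,d_yh(x,y)\Bigr)dF(x).
\]
\end{thm}

\section{Moment bounds for Gaussian vectors}

Dependence will be handled by the following three consequences of the formula
for a normal density. Here $\|A\|$ is the operator norm and $|z|$ the
Euclidean norm.

\begin{prop}\label{prop}
Let $d,q\ge1$ be integers and $0<\beta<1$. Let $f\in L^2(\R^d,\cN)$, and let
$\zeta$ be a centered Gaussian vector with covariance matrix $I+A$, where
$\|A\|\le\beta$. Then, with $C$ depending only on $d,q,\beta$:
\begin{itemize}
\item[(a)] $E\bigl[|f(\zeta)|(1+|\zeta|)^{2q}\bigr]\le C\|f\|_2$;
\item[(b)] $E\bigl[f(\zeta)^2\,1_{\{\zeta^TA\zeta\le2\}}\bigr]\le C\|f\|_2^2$;
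\item[(c)] $|Ef(\zeta)|\le C\|A\|^q\|f\|_2$ if $f$ has Hermite rank at least
$2q$.
\end{itemize}
\end{prop}

\begin{proof}
The density of $\zeta$ with respect to $\cN$ is
\[
 p_A(z)=\det(I+A)^{-1/2}\exp\bigl(\tfrac12z^TA(I+A)^{-1}z\bigr).
\]
For each eigenvalue $a$ of $A$, the number $a/(1+a)$ is at most $a$ and at
most $\beta/(1+\beta)$. Hence
\[
 p_A(z)\le Ce^{z^TAz/2},\qquad p_A(z)\le Ce^{\kappa|z|^2},
 \quad\text{where }\kappa=\frac{\beta}{2+2\beta}<\frac14 .
\]
The first bound gives (b). Since $\kappa<1/4$, the function
$w(z)=(1+|z|)^{2q}e^{\kappa|z|^2}$ lies in $L^2(\R^d,\cN)$, so the second
bound and the Cauchy--Schwarz inequality give (a).

For (c), note that $\log p_A(z)$ is a quadratic polynomial in $z$ whose
coefficients are smooth functions of the symmetric matrix $A$ for $\|A\|<1$.
A derivative of $p_A(z)$ of order $s$ in the entries of $A$ is therefore
$p_A(z)$ times a polynomial in $z$ of degree at most $2s$, with coefficients
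bounded on $\|A\|\le\beta$. As $p_0=1$, Taylor's formula at $A=0$ to order
$q-1$ gives
\[
 |p_A(z)-P_A(z)|\le C\|A\|^q\,w(z),
\]
where $P_A$ is a polynomial in $z$ of degree at most $2q-2$. Since $f$ is
orthogonal to $P_A$,
\[
 |Ef(\zeta)|=\Bigl|\int f\,(p_A-P_A)\,d\cN\Bigr|
 \le C\|A\|^q\|f\|_2\|w\|_2 .\qedhere
\]
\end{proof}

\section{Examples}

Each of the two standard kernels falls outside one of the two theorems of
Dehling, Rooch and Wendler (2017). Theorem~\ref{thm:1} gives both known limits
directly.

\subsection{The Wilcoxon kernel}
The kernel $h(x,y)=1_{\{x\le y\}}-\frac12$ violates \eqref{eq:sum}, as those
authors show. It has rank one, with $a_{01}=-a_{10}=1/(2\sqrt\pi)$, so the
limit in \eqref{eq:lim} is
$\frac{\sqrt{c_1}}{2\sqrt\pi}(\lambda Z_1(1)-Z_1(\lambda))$.

\subsection{The CUSUM kernel}
The kernel $x-y$ has unbounded variation. If $G\in L^2(\R,\cN)$ has rank at
least $m$, where $1\le m<1/D$, then $h(x,y)=G(x)-G(y)$ satisfies the
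hypotheses of Theorem~\ref{thm:1}. The limit is
$\frac{\sqrt{c_m}}{m!}E[G(\xi_1)H_m(\xi_1)]\,(Z_m(\lambda)-\lambda Z_m(1))$.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:1}}
Put $q=m+1$ and $r=h-h_m$, so that $r$ has rank at least $q$. Write
$\gamma_{ij}=E\xi_i\xi_j$. Constants $C$ do not depend on $n$ or on the
indices. Fix $\theta$ with $mD<\theta<\min(1,qD)$. By \eqref{eq:cov},
$|\gamma_{ij}|^q\le C(1+|i-j|)^{-\theta}$, and so
\begin{equation}\label{eq:gsum}
 \sum_{i,j=1}^n|\gamma_{ij}|^q\le Cn^{2-\theta}.
\end{equation}
Moreover $\sup_{k\ge1}|\gamma(k)|<1$. Indeed $\gamma(k)\to0$, while
$|\gamma(k)|=1$ would force $\xi_{i+k}=\pm\xi_i$ for all $i$, and hence
$|\gamma(jk)|=1$ for all $j$. Thus Proposition~\ref{prop} applies, with a
single $\beta$, to all pairs $\zeta=(\xi_i,\xi_j)$ with $i<j$. For such a pair
$\|A\|=|\gamma_{ij}|$ and $\zeta^TA\zeta=2\gamma_{ij}\xi_i\xi_j$.

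\medskip\noindent
\emph{Step 1: truncation.} For $i<j$ let
\[
 R_{ij}=r(\xi_i,\xi_j),\qquad
 Y_{ij}=R_{ij}\,1_{\{\gamma_{ij}\xi_i\xi_j\le1\}} .
\]
Since $|R_{ij}-Y_{ij}|\le|R_{ij}|\,|\gamma_{ij}\xi_i\xi_j|^q$, parts (a) and
(b) of Proposition~\ref{prop} give
\begin{equation}\label{eq:trunc}
 E|R_{ij}-Y_{ij}|\le C|\gamma_{ij}|^q,\qquad EY_{ij}^2\le C .
\end{equation}

\medskip\noindent
\emph{Step 2: mixed moments.} For $i<j$ and $k<l$, let $\rho$ be the largest
absolute value of the six correlations between the coordinates of
$\zeta=(\xi_i,\xi_j,\xi_k,\xi_l)$. We claim that
\begin{equation}\label{eq:four}
 |EY_{ij}Y_{kl}|\le C\rho^q .
\end{equation}
If $\rho>1/4$, which includes the case of a repeated index, this follows from
\eqref{eq:trunc} and the Cauchy--Schwarz inequality. If $\rho\le1/4$, then
$\zeta$ has covariance $I+A$ with $\|A\|\le3\rho\le3/4$. The function
$f(z)=r(z_1,z_2)r(z_3,z_4)$ has $\|f\|_2=\|r\|_2^2$. Its rank is at least
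$2q$, because a monomial of degree less than $2q$ has degree less than $q$ in
$(z_1,z_2)$ or in $(z_3,z_4)$. Now $Y_{ij}Y_{kl}=f(\zeta)$ unless one of the
two indicators vanishes, in which case $Y_{ij}Y_{kl}=0$ and
$\rho|\zeta|^2>1$. By parts (c) and (a),
\[
 |EY_{ij}Y_{kl}|\le|Ef(\zeta)|+\rho^q\,E\bigl[|f(\zeta)|\,|\zeta|^{2q}\bigr]
 \le C\rho^q ,
\]
which proves \eqref{eq:four}. From now on all indices lie in $\{1,\dots,n\}$.
Bounding $\rho^q$ by the sum of the six $q$-th powers and using
\eqref{eq:gsum}, we obtain
\begin{equation}\label{eq:total}
 \sum_{i<j}\sum_{k<l}|EY_{ij}Y_{kl}|\le Cn^{4-\theta}.
\end{equation}

\medskip\noindent
\emph{Step 3: the supremum.} For $B\subset\{1,\dots,n\}$ put
\[
 T(B)=\sum_{i<j}\bigl(1_B(i)-1_B(j)\bigr)Y_{ij}.
\]
Then $T$ is additive over disjoint sets, and
$T(\{1,\dots,b\})=\sum_{i\le b<j}Y_{ij}$. Let $\mathcal B$ be the family of
dyadic intervals $\{u2^s+1,\dots,(u+1)2^s\}$, $u,s\ge0$, contained in
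$\{1,\dots,n\}$, and let $M=1+[\log_2n]$. Each set $\{1,\dots,b\}$ is a
disjoint union of at most $M$ members of $\mathcal B$, and each index lies in
at most $M$ members. By the Cauchy--Schwarz inequality, and then by expanding
the squares,
\[
 E\max_{b\le n}\Bigl(\sum_{i\le b<j}Y_{ij}\Bigr)^2
 \le M\sum_{B\in\mathcal B}E\,T(B)^2
 \le2M^2\sum_{i<j}\sum_{k<l}|EY_{ij}Y_{kl}| .
\]
Together with \eqref{eq:gsum}, \eqref{eq:trunc} and \eqref{eq:total}, this
yields
\[
 E\sup_\lambda|U_n(r;\lambda)|
 \le\sum_{i<j}E|R_{ij}-Y_{ij}|+CMn^{2-\theta/2}\le CMn^{2-\theta/2}.
\]
Since $n\,d'_n=n^{2-mD/2}L(n)^{m/2}$ and $\theta>mD$, this proves
\eqref{eq:red}.

Finally, the leading part factorizes:
\[
 \frac{U_n(h_m;\lambda)}{n\,d'_n}=\sum_{k+l=m}\frac{a_{kl}}{k!\,l!}\,
 S_{n,k}(\lambda)\bigl(S_{n,l}(1)-S_{n,l}(\lambda)\bigr).
\]
The limits in \eqref{eq:nclt} have continuous paths, so the continuous mapping
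theorem and \eqref{eq:red} give \eqref{eq:lim}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:2}}
The variation bounds give $|h|\le|h(0,0)|+2c$. Hence
$g(s,t)=h(G(s),G(t))-\mu$ is bounded, and we only have to compute its Hermite
coefficients $a_{kl}$.

The function $J_k$ is the distribution function of the finite signed measure
$B\mapsto E[1_B(X_1)H_k(\xi_1)]$, and $J_0=F$. We have $a_{00}=0$ and, by
Fubini's theorem,
\[
 a_{kl}=\iint h(x,y)\,dJ_k(x)\,dJ_l(y),\qquad k+l\ge1 .
\]
As $J_1,\dots,J_{m-1}$ vanish, every coefficient with $k+l\le m$ is zero,
except possibly $a_{m0}$ and $a_{0m}$. Theorem~\ref{thm:1} and
$d_n\sim\sqrt{c_m}\,d'_n$ now give
\[
 \frac{U_n(g;\lambda)}{n\,d_n}\toD
 a_{m0}(1-\lambda)Z(\lambda)+a_{0m}\,\lambda\bigl(Z(1)-Z(\lambda)\bigr).
\]
The function $J$ is continuous because $F$ is, and it vanishes at $\pm\infty$
because $EH_m(\xi_1)=0$. Integration by parts thus gives
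$\int u\,dJ=-\int J\,du$ for every $u$ of bounded variation. This applies to
$h(x,\cdot)$, and also to $\tilde h$, which is an average of functions of
variation at most $c$. Therefore
\[
 a_{m0}=-\int J\,d\tilde h,\qquad
 a_{0m}=-\int\Bigl(\int J(y)\,d_yh(x,y)\Bigr)dF(x),
\]
as required. \hfill$\Box$

\end{document}
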